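# A square-root law for anytime oddball search with switching costs in regular exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The search for one odd arm among $K\ge3$ arms is studied when the observations come from a regular vector exponential family with unknown parameters and every change of arm has a positive cost. At error probability $\alpha$, the least expected delay plus switching cost is known to be $\ell/D^*$ to first order, where $\ell=\log(1/\alpha)$. The second-order term is determined here for *anytime* schemes, in which $\alpha$ affects when to stop but not which arm to sample. At every fixed configuration, the upper limit as $\alpha\to0$ of the excess cost divided by $\sqrt\ell$ is at least $2(1-\lambda^*)\sqrt{r\Theta/D^*}$. Here $r=(K-2)/(K-1)$, $\lambda^*$ is the optimal share of samples of the odd arm, and $\Theta$ is the value of a deterministic patrolling problem on the switching costs. For each $\epsilon>0$, one scheme is within a factor $1+\epsilon$ of this bound at all configurations. For symmetric costs, $\Theta$ equals the cheapest switching cost exactly when the non-odd arms lie on a Hamiltonian path of cheapest switches. The square-root term disappears if the sampling rule may use $\alpha$.

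## I. Introduction

A decision maker faces $K\ge3$ arms. One arm has natural parameter $\eta_1$ and all the others have $\eta_2$. The parameters and the location of the odd arm are unknown. One arm is observed at each stage, a move from arm $a$ to arm $a'$ costs $g(a,a')$, and the odd arm must be named with error probability at most $\alpha$.

This is the model of Prabhu, Bhashyam, Gopalan and Sundaresan [1], an instance of Chernoff's sequential design of experiments [2]. With $\ell=\log(1/\alpha)$, they bound the expected total cost below by $(1-o(1))\ell/D^*$. Under an assumption on the optimal sampling proportions, their "sluggish" policy pays at most $(1+g_{\max}\gamma+o(1))\ell/D^*$, where $\gamma$ is its probability of reconsidering the current arm. Switching is therefore negligible to first order. We ask how small the remainder can be made.

The sluggish policy uses $\alpha$ only to decide when to stop, as do Chernoff's procedure and Track-and-Stop [3]. We call such schemes *anytime*. A single run serves every tolerance and can be resumed when more confidence is needed. We find the optimal remainder in this class, including its constant.

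Sluggish sampling comes from [4], and the stopping statistic used in [1] comes from [5]. The extension [6] treats general composite hypotheses using forced exploration, and [7] treats anomaly search with multiple plays and switching costs. The optimality results of these works are first-order.

Second-order results are available without switching costs. For finitely many states of nature, Keener [8] and Lalley and Lorden [9] steer the vector of log-likelihood ratios towards a diagonal. Our balancing step adapts their idea. In tests without control, ties between alternatives produce a square-root term through random fluctuation [10]; see [11] for recent second-order work on multiple testing. The term found here has a different source, since it remains after the fluctuations have been corrected. Its form recalls the square-root rules of lot sizing [12] and broadcast scheduling [13]. We know of no earlier determination of a second-order constant for identification with switching costs.

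### A. Our contributions

Throughout, $K$ and the configuration are fixed, the family is regular, and all switches have positive cost.

- We prove that every anytime scheme has excess cost at least $(\Gamma-o(1))\sqrt\ell$ along a sequence $\alpha\to0$, with $\Gamma$ given by (4). This holds even for schemes designed for the true configuration.
- For each $\epsilon>0$, we construct an anytime scheme with excess at most $(1+\epsilon+o(1))\Gamma\sqrt\ell$ at every configuration. It does not need Assumption 4 of [1].
- We evaluate $\Gamma$ for uniform costs and for circular displays, and show that computing it for general costs is NP-hard.
- We show that a sampling rule that knows $\alpha$ can have excess $o(\sqrt\ell)$. Thus $\Gamma\sqrt\ell$ is the price of being anytime.

### B. Overview of the proposed policy

The evidence against "arm $j$ is odd" comes from the arms other than $j$. Further samples from the non-odd arm that is furthest ahead are therefore useless until the others catch up. Long visits delay the decision, while short visits raise the switching cost.

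Our policy works in epochs. In each epoch it estimates the configuration and corrects the random differences between the non-odd arms. It then follows a periodic route whose visits have length of order $\sqrt n$ at time $n$. The route starts after a random delay, so that no tolerance meets a systematically bad phase.

## II. Preliminaries and overview of main result

### A. Exponential family basics

Observations have density $f(x|\eta)=f_0(x)\exp(\eta^TT(x)-A(\eta))$, with $\eta\in\Psi\subset\mathbb R^d$. We assume that the family is minimal and regular: $T$ is not almost surely confined to a hyperplane, and $\Psi$ is the full natural parameter space and is open. Then the following hold [14]:

- $A$ is smooth with positive definite Hessian.
- $\kappa=\nabla A$ is a diffeomorphism of $\Psi$ onto an open convex set.
- $T(X)$ has a finite moment generating function near zero.

We write $D(\cdot\|\cdot)$ for relative entropy in either parametrisation.

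### B. Problem model

A configuration is $\psi=(i,\eta_1,\eta_2)$ with $\eta_1\ne\eta_2$, where $i$ is the odd arm. Let $\mathcal B$ be the set of non-odd arms, $M=K-1$ and $r=(M-1)/M$. Write $\eta^{(k)}$ for the parameter of arm $k$.

Arm $k$ holds an i.i.d. sequence $X_{k,1},X_{k,2},\dots$, and its $m$th pull reveals $X_{k,m}$. The arm pulled at time $n$ is $A_n$, and $N_k^n$ counts the pulls of arm $k$ up to time $n$.

A policy belongs to $\Pi(\alpha)$ if, under every configuration, it stops almost surely and errs with probability at most $\alpha$. An **anytime scheme** consists of one sampling rule that never stops, together with a stopping time $\tau_\alpha$ and a decision $\delta_\alpha$ for each $\alpha\in(0,1)$, such that each resulting policy is in $\Pi(\alpha)$. All rules may be randomised.

### C. Costs

We have $g(a,a)=0$. Let $g_{\min}>0$ and $g_{\max}<\infty$ be the least and greatest values of $g(a,a')$ over $a\ne a'$. The total cost is
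$$C_\alpha=\tau_\alpha+\sum_{n<\tau_\alpha}g(A_n,A_{n+1}).$$

We recall the first-order constant from [1, Prop. 3 and App. A]. Put
$$\Phi(\lambda)=\min_{\eta'}\{\lambda D(\eta_1\|\eta')+r(1-\lambda)D(\eta_2\|\eta')\},\qquad 0\le\lambda\le1. \tag{1}$$
The minimiser has expectation parameter $(\lambda\kappa_1+r(1-\lambda)\kappa_2)/(\lambda+r(1-\lambda))$. Also $\Phi''<0$ and $\Phi(0)=\Phi(1)=0$. The maximum $D^*$ of $\Phi$ is therefore attained at a unique $\lambda^*\in(0,1)$.

Let $\tilde\eta$ be the minimiser at $\lambda^*$, and $\tilde\kappa$ its expectation parameter. The equation $\Phi'(\lambda^*)=0$ gives
$$D(\eta_1\|\tilde\eta)=rD(\eta_2\|\tilde\eta)=D^*. \tag{2}$$
By the implicit function theorem, $\lambda^*$, $\tilde\eta$ and $D^*$ are smooth in $(\eta_1,\eta_2)$. The optimal proportions are $\lambda_i^*=\lambda^*$ and $\lambda_k^*=(1-\lambda^*)/M$ for $k\in\mathcal B$.

### D. Informal preview of the main result

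The normalised excess cost of an anytime scheme is
$$\mathcal E(\psi)=\limsup_{\alpha\to0}\frac{E_\psi C_\alpha-\ell/D^*}{\sqrt\ell}.$$
Theorem 6 identifies its infimum as the product of a statistical factor and a combinatorial factor. The combinatorial factor depends only on $g$ and $i$.

## III. The converse (lower bound on the excess cost)

### A. The lower bound

A **patrol** for odd arm $i$ consists of:

- a walk $i=a_0,a_1,\dots,a_m,a_{m+1}=i$ in which consecutive arms differ;
- waiting times $h_1,\dots,h_m\ge0$, equal to zero at arm $i$, with total $h>0$.

A clock runs from $0$ to $h$ during the waits and stands still during the steps of the walk. We require that each arm of $\mathcal B$ is visited, and that its last visit ends at clock time $h$.

If $a_v\in\mathcal B$, the **gap** $w_v$ is the clock time from the end of the previous visit to $a_v$, or from $0$, to the start of visit $v$. If $a_v=i$, set $w_v=0$. The gaps and waits of each arm of $\mathcal B$ tile $[0,h]$, so $\sum_v w_v=(M-1)h$.

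The cost of the patrol is $G=\sum_{v=0}^mg(a_v,a_{v+1})$, and its **value** is $G\sum w_v^2/(\sum w_v)^2$. Define
$$\Theta_i=\inf_{\text{patrols}}\ G\,\frac{\sum_vw_v^2}{(\sum_vw_v)^2}, \tag{3}$$
$$\Gamma(\psi)=2(1-\lambda^*)\sqrt{\frac{r\,\Theta_i}{D^*}}. \tag{4}$$

**Proposition 1.** Every anytime scheme satisfies $\mathcal E(\psi)\ge\Gamma(\psi)$ at every configuration $\psi$.

*Proof.* See Appendix A. ∎

### B. A closer look at the constant $\Theta_i$

**Proposition 2.**

(a) $\Theta_i\ge g_{\min}$.

(b) For every ordering $b_1,\dots,b_M$ of $\mathcal B$,
$$\Theta_i\le\frac1{2(M-1)}\sum_{k=1}^{M-1}\big(g(b_k,b_{k+1})+g(b_{k+1},b_k)\big).$$

(c) If $g$ is symmetric, then $\Theta_i=g_{\min}$ if and only if some ordering has $g(b_k,b_{k+1})=g_{\min}$ for all $k<M$.

*Proof.* Part (a) follows from $G\ge(m+1)g_{\min}$ and the Cauchy–Schwarz inequality.

For (b), sweep back and forth between $b_1$ and $b_M$. Wait one unit at the starting end before each sweep, and wait nowhere else. Every gap except the first equals $1$. As the number of sweeps grows, the value tends to the stated bound. This also proves sufficiency in (c).

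For necessity, take a patrol of value at most $(1+\epsilon)g_{\min}$, scaled so that $\sum w_v=m$. Then $h=m/(M-1)$, and
$$G\le(1+\epsilon)mg_{\min},\qquad\sum_v(w_v-1)^2\le\epsilon m.$$
Hence $m\ge1/\epsilon$ and $\sum|w_v-1|\le m\sqrt\epsilon$. Moreover, at most $C\epsilon m$ steps cost more than $g_{\min}$, where $C$ depends only on $g$.

For $t\in(0,h-1)$, consider the consecutive visits that meet the clock window $[t,t+1]$. They give the required ordering unless one of the following occurs.

- The window contains a step costing more than $g_{\min}$. Each such step excludes a set of $t$ of measure at most $1$.
- The window contains a visit $v$ to arm $i$. This excludes measure at most $1=|w_v-1|$.
- An arm of $\mathcal B$ is missed, so that the window lies inside a gap $w_v$. This excludes measure at most $(w_v-1)^+$.
- An arm of $\mathcal B$ is met twice, so that a gap $w_v$ lies inside the window. This excludes measure at most $(1-w_v)^+$.

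The excluded measure is at most $m(\sqrt\epsilon+C\epsilon)$. For small $\epsilon$ this is less than $h-1$, so a suitable $t$ exists. ∎

Given a graph on $\mathcal B$, let its edges cost $1$ and all other switches cost $2$. By (a) and (c), $\Theta_i=1$ exactly when the graph has a Hamiltonian path. Computing $\Theta_i$, with $K$ part of the input, is therefore NP-hard [15].

### C. From log-likelihood ratios to patrols

Define the **score** of arm $k$ by
$$S_k(n)=\sum_{m\le N_k^n}\log\frac{f(X_{k,m}|\eta^{(k)})}{f(X_{k,m}|\tilde\eta)}.$$
By (2), its drift per sample is $D^*$ for $k=i$ and $D^*/r$ for $k\in\mathcal B$. For $x\in\mathbb R^K$, put
$$u(x)=\sum_{k\in\mathcal B}x_k-\max_{k\in\mathcal B}x_k,\qquad y(x)=\max_{k\in\mathcal B}x_k-\frac1M\sum_{k\in\mathcal B}x_k,$$
$$\Lambda(x)=x_i+u(x),\qquad\bar\Lambda(x)=\Lambda(x)+y(x)=x_i+r\sum_{k\in\mathcal B}x_k.$$
We call $\Lambda$ the **level** and $y\ge0$ the **imbalance**. Both $\Lambda$ and $\bar\Lambda$ are nondecreasing in each coordinate.

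For $j\in\mathcal B$, let $\psi_j=(j,\eta_2,\tilde\eta)$. The log-likelihood ratio of $\psi$ to $\psi_j$ is $\sum_{k\ne j}S_k(n)$. Its minimum over $j$ is $\Lambda(S(n))$.

The process $\bar\Lambda(S(n))$ has drift $D^*$ whichever arm is sampled, and its increments have bounded conditional variance. Thus, for every integrable stopping time,
$$D^*E\tau=E\bar\Lambda(S(\tau))=E\Lambda(S(\tau))+E\,y(S(\tau)). \tag{5}$$
The excess delay is therefore governed by the imbalance at stopping.

A **path** is a continuous curve in $\mathbb R^K$ made of finitely many moves. Each move is assigned to an arm and raises only that coordinate, possibly by zero. The cost of a path is the sum of $g$ over consecutive moves. We write $U$ for the total increase of $u$ along the path, and $J=\int y\,du$.

**Lemma 3.**

(a) A path with cost $G$, and with imbalances $y_0$ and $y_1$ at its ends, satisfies
$$2\big(J+M^3(y_0^2+y_1^2)\big)(G+2Kg_{\max})\ge r\Theta_iU^2.$$

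(b) Given a patrol, consider the path from $0$ whose $v$th move raises coordinate $a_v$ by $w_v+h_v$. It ends with $y=0$ and has $J=\frac r2\sum_vw_v^2$.

*Proof.* First take a path with $y_0=y_1=0$ and $U>0$. Let $c=\max_{\mathcal B}x_k$. Since $My=(M-1)c-u$ and $\int y\,dy=0$,
$$J=(M-1)\int y\,dc=r\int\sum_{k\in\mathcal B}(c-x_k)\,dc. \tag{6}$$

Add arm $i$ at both ends, merge repeated arms, and use the increase of $c$ as the clock. The result is a patrol, because all coordinates in $\mathcal B$ finish at the final value of $c$. Its gaps sum to $U$.

During a gap of arm $k$, the deficit $c-x_k$ is at least the clock time elapsed in that gap. Equality holds if the gap began with $x_k=c$. Hence (6) gives $J\ge\frac r2\sum w_v^2$, with equality when every visit to $\mathcal B$ ends with $x_k=c$. The path in (b) has this property, by induction on $v$, and this proves (b).

For a general path, add $M$ initial moves that raise the coordinates in $\mathcal B$ from their common minimum to their starting values. Add $M$ final moves that raise them to their final maximum. The spread of these coordinates is at most $My$, so the added moves contribute at most $M^3(y_0^2+y_1^2)$ to $J$. They do not decrease $U$. The resulting patrol costs at most $G+2Kg_{\max}$, and (a) follows from (3). ∎

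## IV. A balanced patrolling policy

### A. Notation

For each arm $a$, fix a patrol for odd arm $a$, scaled so that $\sum_v(w_v+h_v)=1$. Then $\sum_vw_v=r$. Let $G_a$ be its cost, and put
$$Q_a=\sum_vw_v^2,\qquad\theta_a=\frac{G_aQ_a}{r^2},\qquad\omega_a=2\sqrt{\frac{rG_a}{Q_a}}.$$
Thus $\theta_a$ is the value of the patrol.

### B. GLR statistic

We use the modified generalised likelihood ratio (GLR) of [1], [5]. Let $\tilde f_a(n)$ be the likelihood of the first $n$ observations under "arm $a$ is odd", averaged over a prior on $\Psi^2$ with a positive continuous density. A proper conjugate prior will do. Let $\hat f_j(n)$ be the supremum of the likelihood under "arm $j$ is odd". Set
$$Z_a(n)=\min_{j\ne a}\log\frac{\tilde f_a(n)}{\hat f_j(n)}.$$

### C. The policy

Epoch $s=1,2,\dots$ has three steps.

1. **Estimate.** Sample each arm $2s$ times. Let $\bar\kappa_k$ be the mean of $T$ over the first $s^2$ samples of arm $k$. Choose $\hat i$ to maximise $\min_{k\ne a}\|\bar\kappa_a-\bar\kappa_k\|$ over $a$. Put $\hat\kappa_1=\bar\kappa_{\hat i}$, and let $\hat\kappa_2$ be the average of the other $\bar\kappa_k$. If these are not two distinct points of $\kappa(\Psi)$, replace them by a fixed such pair. Compute the plug-in estimates of $\eta_2$, $\tilde\eta$, $D^*$ and $\lambda^*$. Call the last two $\hat D$ and $\hat\lambda$.

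2. **Balance.** For $k\ne\hat i$, compute the score $\hat S_k$ from all samples of arm $k$, using the estimates of $\eta_2$ and $\tilde\eta$. Give $\lceil s^{11/10}\rceil$ further samples to every such arm with $\hat S_k<\max_{k'\ne\hat i}\hat S_{k'}-s^{6/5}$.

3. **Patrol.** Put
$$R=\left\lceil\frac{3(1-\hat\lambda)\sqrt s}{\omega_{\hat i}}\right\rceil,\qquad p=\frac{3s^2}{R+1},\qquad H=\frac{3(1-\hat\lambda)s^2}{R}.$$
If $H>p$, sample arm 1 exactly $3s^2$ times. Otherwise draw a fresh $V$ uniform on $[0,1]$ and proceed as follows.
   - Sample $\hat i$ for time $Vp$.
   - Perform $R$ cycles. In each cycle, follow the patrol of $\hat i$, spending time $H(w_v+h_v)$ on $a_v$, and then sample $\hat i$ for time $p-H$.
   - Sample $\hat i$ for time $(1-V)p$.

   Every duration $t$ is implemented as $\lfloor t\rfloor+1$ samples.

The policy stops at the first $n$ with $\max_aZ_a(n)\ge\log(M/\alpha)$ and declares a maximising arm. Only this rule uses $\alpha$.

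When $H\le p$, the third step has length $3s^2$ before rounding. It gives the share $\hat\lambda$ to $\hat i$ and equal shares to the other arms.

## V. Achievability preliminaries

**Proposition 4.** For every $\alpha\in(0,1)$, the policy belongs to $\Pi(\alpha)$.

*Proof.* Almost sure stopping is proved in Appendix B. The error bound uses the change-of-measure argument of [5]. Under $\psi$, for $a\ne i$, the ratio of $\tilde f_a(n)$ to the true likelihood is a nonnegative martingale with mean one, and it dominates $\exp Z_a(n)$. By Ville's inequality, it ever reaches $M/\alpha$ with probability at most $\alpha/M$. Sum over $a\ne i$. ∎

**Proposition 5.** Under every $\psi=(i,\eta_1,\eta_2)$, each of $E\tau_\alpha-\ell/D^*$ and the expected switching cost is at most
$$(1+o(1))(1-\lambda^*)\sqrt{r\theta_i\,\ell/D^*}\qquad\text{as }\alpha\to0.$$

*Proof.* See Appendix B. ∎

## VI. The main result

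**Theorem 6.** Let $K\ge3$, let the exponential family be regular and minimal, and let all switching costs be positive and finite. At every configuration $\psi$,
$$\inf_{\text{anytime schemes}}\ \limsup_{\alpha\to0}\frac{E_\psi C_\alpha-\log(1/\alpha)/D^*}{\sqrt{\log(1/\alpha)}}=2(1-\lambda^*)\sqrt{\frac{r\,\Theta_i}{D^*}}.$$
For each $\epsilon>0$, a single anytime scheme is within a factor $1+\epsilon$ of this value at all configurations.

*Proof.* Proposition 1 gives the lower bound. For the upper bound, choose patrols with $\theta_a\le(1+\epsilon)^2\Theta_a$ for every $a$, and apply Propositions 4 and 5. ∎

**Corollary 7.** Let $a,a'\ge0$. Suppose that, under $\psi$, an anytime scheme has $E\tau_\alpha\le\ell/D^*+(a+o(1))\sqrt\ell$ and expected switching cost at most $(a'+o(1))\sqrt\ell$. Then $aa'\ge\Gamma(\psi)^2/4$.

*Proof.* Proposition 1 for the costs $\mu g$ gives $a+\mu a'\ge\sqrt\mu\,\Gamma(\psi)$ for every $\mu>0$. Optimise over $\mu$. ∎

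The next statement shows that the converse needs the anytime restriction. We have not optimised its exponent.

**Proposition 8.** If the sampling rule may depend on $\alpha$, there are policies in $\Pi(\alpha)$ with $E_\psi C_\alpha\le\ell/D^*+O(\ell^{13/30})$ at every fixed $\psi$.

*Proof.* See Appendix B-D. ∎

## VII. Examples

**Uniform costs.** If every switch costs $g$, Proposition 2 gives $\Theta_i=g$. Long back-and-forth sweeps approach this value. At time $n$ they use blocks of about $2\sqrt{rgn}$ samples, with two consecutive blocks at each turning arm. This block length depends on neither the family nor the parameters.

**Circular displays.** Place the arms on a circle. Suppose that the costs are symmetric, neighbouring arms cost $g$, and no switch costs less. The non-odd arms form a path of neighbours, so again $\Theta_i=g$. The prices of longer moves do not affect the constant.

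**Gaussian means.** Take identity covariance and means at distance $\Delta$. Equations (1) and (2) give
$$\lambda^*=\frac{\sqrt r}{1+\sqrt r},\qquad D^*=\frac{r\Delta^2}{2(1+\sqrt r)^2}.$$
For either cost structure above, the optimal anytime excess is therefore
$$\Gamma\sqrt\ell=\frac{\sqrt{8g\log(1/\alpha)}}{\Delta},$$
whatever the number of arms.

## VIII. Summary

For anytime schemes, the first-order guarantee of [1] can be improved to a remainder of order $\sqrt{\log(1/\alpha)}$, and no further. The optimal constant combines the quantities $D^*$ and $\lambda^*$ of [1] with the value of a patrolling problem. The converse concerns the upper limit in $\alpha$. All limits are taken at fixed $K$ and fixed configuration, and no uniformity is claimed as the two parameters approach each other.

## Appendix A. Proof of the converse (Proposition 1)

Suppose that $\mathcal E(\psi)<\Gamma'$, where $0<\Gamma'<\infty$. We show that $\Gamma'\ge\Gamma(\psi)$. For integers $b\ge2$, write $\tau_b,\delta_b$ for the rule with $\ell=b+2\log b$. Then $E\tau_b\le(1+o(1))b/D^*$.

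Let $x_k(n)=\max_{0\le n'\le n}S_k(n')$, interpolated linearly in time. On bounded time intervals $x$ is a path, with one move for each sample. For real $\beta\ge0$, let $t(\beta)$ be the first time at which $\Lambda(x(t))=\beta$. When this time is finite, let $y_\beta$ be the imbalance at that time, and let $G_\beta$ be the switching cost of the first $\lceil t(\beta)\rceil$ samples.

**Step 1: the level must be reached before stopping.** Let $\mathcal L$ be the log-likelihood ratio of $\psi$ to any configuration $\psi'$ with a different odd arm. A change of measure gives
$$P_\psi(\mathcal L(\tau_b)<b)\le P_\psi(\delta_b\ne i)+e^bP_{\psi'}(\delta_b=i)\le2b^{-2}. \tag{7}$$
Apply this to each $\psi_j$ and use $x\ge S$. We obtain $P(t(b)>\tau_b)\le2Mb^{-2}$. Hence the event
$$\Omega_0=\{t(b)\le\tau_b\text{ for all integers }b\ge b_0\}$$
has probability tending to one as $b_0\to\infty$. Fix $b_0$, and put
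$$\bar y(b)=E[y_b;\Omega_0],\qquad\bar G(b)=E[G_b;\Omega_0].$$

**Step 2: imbalance and switching share one budget.** Let $W_n=\exp(x_k(n)-S_k(n))$. When arm $k$ is sampled with score increment $\xi$,
$$W_{n+1}=\max(1,W_ne^{-\xi})\le1+W_ne^{-\xi},\qquad Ee^{-\xi}=1.$$
Otherwise $W_n$ is unchanged. Optional stopping and Fatou's lemma give $EW_{\tau_b}\le1+E\tau_b$. By Jensen's inequality, $E[x_k(\tau_b)-S_k(\tau_b)]=O(\log b)$.

The quantity $\bar\Lambda(x(\tau_b))$ is nonnegative, and it is at least $b+y_b$ when $t(b)\le\tau_b$. So (5) gives
$$D^*E\tau_b\ge b+\bar y(b)-O(\log b).$$
The expected switching cost up to $\tau_b$ is at least $\bar G(b)$. Therefore, for all large integers $b$,
$$\bar y(b)/D^*+\bar G(b)\le\Gamma'\sqrt b. \tag{8}$$

**Step 3: the non-odd arms supply the share $1-\lambda^*$ of the level.** Fix $\eta'\ne\eta_2$. Apply (7) to the configurations $(j,\eta_2,\eta')$ and average over $j\in\mathcal B$. Since $\tau_b/b$ is tight, the strong law on each arm gives
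$$N_i^{\tau_b}D(\eta_1\|\eta')+r(\tau_b-N_i^{\tau_b})D(\eta_2\|\eta')\ge b-o_P(b). \tag{9}$$
Taking $\eta'=\tilde\eta$ yields $\tau_b\ge b/D^*-o_P(b)$. Together with the bound on $E\tau_b$, this shows that $\tau_b/b\to1/D^*$ in probability.

Now use (9) on a countable dense set of $\eta'$. Every weak limit $\lambda$ of $N_i^{\tau_b}/\tau_b$ satisfies $\Phi(\lambda)\ge D^*$ almost surely. Hence $N_i^{\tau_b}/\tau_b\to\lambda^*$ in probability.

With probability tending to one, $t(b)\le\tau_b$. On that event,
$$b\le\bar\Lambda(x(t(b)))\le D^*t(b)+o_P(b).$$
Thus $\tau_b-t(b)=o_P(b)$, and so $x_i(t(b))=\lambda^*b+o_P(b)$. Consequently
$$u(x(t(b)))=(1-\lambda^*)b+o_P(b). \tag{10}$$

**Step 4: a window of levels.** Fix $\epsilon\in(0,1)$ and let $b'=\lceil(1+\epsilon)b\rceil$. On $\Omega_0$, consider the path from $t(b)$ to $t(b')$. Its cost is at most $G_{b'}-G_b$. Since $\beta+y_\beta=\bar\Lambda(x(t(\beta)))$ is nondecreasing in $\beta$,
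$$J\le\int y\,d\Lambda=\int_b^{b'}y_\beta\,d\beta\le\sum_{\beta=b+1}^{b'}(y_\beta+1).$$
By (8) and the monotonicity of $\bar G$,
$$E[J;\Omega_0]\le(b'-b)\big(1+D^*(\Gamma'\sqrt{b'}-\bar G(b))\big). \tag{11}$$

By (8), Markov's inequality and (10), there is a subset of $\Omega_0$ of probability $P(\Omega_0)-o(1)$ on which
$$y_b,\ y_{b'}\le b^{2/3},\qquad U\ge(1-o(1))(1-\lambda^*)\epsilon b.$$
On this subset, take square roots in Lemma 3(a) and integrate. The Cauchy–Schwarz inequality gives
$$\big(E[J;\Omega_0]+O(b^{4/3})\big)\big(\bar G(b')-\bar G(b)+O(1)\big)\ge\tfrac12\big(P(\Omega_0)^2-o(1)\big)r\Theta_i(1-\lambda^*)^2\epsilon^2b^2.$$

Put $\sigma_b=\bar G(b)/\sqrt b$, which lies in $[0,\Gamma']$ for large $b$. Insert (11) and divide by $\epsilon b^2$:
$$D^*\big(\Gamma'\sqrt{1+\epsilon}-\sigma_b\big)\big(\sqrt{1+\epsilon}\,\sigma_{b'}-\sigma_b\big)\ge\tfrac12P(\Omega_0)^2r\Theta_i(1-\lambda^*)^2\epsilon-o(1). \tag{12}$$

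Iterate the map $b\mapsto b'$. Because $\sigma_b$ is bounded, $\sigma_{b'}\le\sigma_b+o(1)$ along some subsequence. Along it, the left side of (12) is at most
$$\tfrac\epsilon2D^*\big(\Gamma'\sqrt{1+\epsilon}-\sigma_b\big)\sigma_b+o(1)\le\tfrac\epsilon8D^*\Gamma'^2(1+\epsilon)+o(1).$$
Hence $(1+\epsilon)\Gamma'^2\ge P(\Omega_0)^2\Gamma(\psi)^2$. Let $\epsilon\to0$ and $b_0\to\infty$. ∎

## Appendix B. Proofs in the analysis

We run the sampling rule without stopping. Constants may depend on $\psi$, the family, the prior, $g$ and the patrols, but not on $\alpha$.

Let $n_s$ be the time at which the patrol step of epoch $s$ begins, and $t_s$ the time at which the epoch ends. Rounding adds $O(R)=O(s)$ samples to an epoch. Thus, deterministically:

- epoch $s$ has length $3s^2+O(s^{11/10})$;
- its switching cost is at most $RG_{\hat i}+O(1)$;
- both $n_s$ and $t_s$ equal $s^3+O(s^{21/10})$.

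### A. A typical event

For large real $q$, let $\mathcal G_q$ be the event that, for all arms $k$ and all $0\le m<m'\le9q^3$,
$$\Big\|\sum_{m<t\le m'}\big(T(X_{k,t})-\kappa(\eta^{(k)})\big)\Big\|\le\sqrt{m'-m}\,\log^2q.$$
Bernstein's inequality and a union bound give $P(\mathcal G_q^c)\le Cq^6\exp(-c\log^2q)$. This decays faster than every power of $q$.

Scores are affine in $T$. On $\mathcal G_q$, therefore, any $m$ consecutive samples of an arm, within the first $9q^3$, change its score by
$$m\cdot(\text{drift})+O(\sqrt m\log^2q). \tag{13}$$
In particular, no score falls by more than $O(\log^4q)$ over any such stretch.

**Lemma 9.** For all large $q$, the following hold on $\mathcal G_q$.

(a) For $\sqrt q\le s\le2q$, we have $\hat i=i$ and $H\le p$, and all estimates in the first step have error $O(s^{-1}\log^2q)$.

(b) For $q^{9/10}\le s\le2q$ and $n\le t_s$, we have $|N_k^n-\lambda_k^*n|=O(s^{21/10})$ for every $k$.

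(c) For $q/2\le s\le2q$, we have $y(S(n_s))=O(q^{6/5})$.

(d) Throughout the epochs $q/2\le s\le2q$, we have $Z_i(n)\ge\Lambda(S(n))-O(q^{6/5})$.

*Proof.* (a) Each $\bar\kappa_k$ has error at most $s^{-1}\log^2q$, and the plug-in maps are smooth. The condition $H\le p$ is equivalent to $\hat\lambda(R+1)\ge1$, which holds because $R$ grows with $s$.

(b) The epochs before $\sqrt q$ contain $O(q^{3/2})$ samples. By (a), each later complete epoch $s'$ adds $O(s'^{11/10}+s'\log^2q)$ to the deviation. An incomplete epoch adds $O(s^2)$. Summing gives the claim.

(c) Let $\rho_s$ be the spread, maximum minus minimum, of the true scores in $\mathcal B$ just before the balancing step of epoch $s$. Take $s\ge q^{9/10}$.

By (b), any two arms of $\mathcal B$ differ by $O(s^{21/10})$ in their counts and in their sums of $T$. By (a), the estimated difference between their scores has error $O(s^{11/10}\log^2q)$. This is at most $s^{6/5}/10$ for large $q$. So an arm more than $1.1s^{6/5}$ behind the leader receives the extra samples, and an arm less than $0.9s^{6/5}$ behind does not.

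Apart from these extra samples, all arms of $\mathcal B$ receive the same number of samples before the next balancing step, up to $O(s)$. By (13), their scores rise by a common amount, up to $O(s\log^2q)$. The extra samples add a further $(D^*/r)s^{11/10}+O(1)$ of drift, too little for a recipient to become the leader. Hence
$$\rho_{s+1}\le\max\big\{\rho_s-\tfrac12D^*s^{11/10},\ 2s^{6/5}\big\}.$$

At $s=\lceil q^{9/10}\rceil$, part (b) and (13) give $\rho_s=o(q^{21/10})$. The decrements available before $q/2$ have total of order $q^{21/10}$. Thus $\rho_s\le2s^{6/5}$ for some $s\le q/2$, and the recursion preserves this bound. The balancing step itself changes the spread by $O(q^{11/10})$.

(d) Here $n$ is of order $q^3$. Within distance $1/n$ of the true parameters, the log-likelihood changes by $O(1)$. Restricting the prior to this ball shows that $\log\tilde f_i(n)$ is at least the true log-likelihood minus $O(\log q)$.

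Fix $j\in\mathcal B$. Let $\kappa'$ be the sample mean of $T$ on arm $j$, and $\kappa''$ its pooled mean on the other arms. By (b),
$$\kappa'=\kappa_2+O(q^{-3/2}\log^2q),\qquad\kappa''=\tilde\kappa+O(q^{-9/10}).$$
Both lie in $\kappa(\Psi)$ for large $q$. Therefore $\log\hat f_j(n)$ exceeds the log-likelihood of $\psi_j$ by
$$N_j^nD(\kappa'\|\kappa_2)+(n-N_j^n)D(\kappa''\|\tilde\kappa)=O(q^{6/5}).$$
Subtract and take the minimum over $j$. ∎

### B. Finite stopping time (Proposition 4)

For large integers $q$, Lemma 9 and (13) give $Z_i(n_q)\ge D^*q^3/2$ on $\mathcal G_q$. Hence
$$P(\tau_\alpha>t_q)\le P(\mathcal G_q^c)\qquad\text{whenever also }D^*q^3/2\ge\log(M/\alpha).$$
It follows that $\tau_\alpha$ is almost surely finite, and that $E\tau_\alpha^2=O(\ell^2)$ as $\alpha\to0$.

### C. The upper bound (Proposition 5)

Put $q=(\ell/D^*)^{1/3}$ and $b=\ell+q^{13/10}$. The switching cost is at most $g_{\max}\tau_\alpha$. Also $\bar\Lambda(S(n))-D^*n$ is a martingale with bounded conditional variances, so $E\bar\Lambda(S(\tau_\alpha))^2=O(\ell^2)$. By the Cauchy–Schwarz inequality, $\mathcal G_q^c$ contributes $o(1)$ to the expectations of both quantities.

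**The final epoch.** Let $B_s=\bar\Lambda(S(n_s))$, and let $s^*$ be the first $s\ge q/2$ with $B_s+3D^*s^2\ge b$. Whether $s^*=s$ is determined before the variable $V$ of epoch $s$ is drawn.

On $\mathcal G_q$, we have $B_s=D^*s^3+O(q^{21/10})$ for $s\le2q$. Hence
$$s^*=q+O(q^{1/10}).$$
The defining inequality fails at $s^*-1$, so (13) gives $B_{s^*}\le b+O(q^{11/10})$. Put $z=(b-B_{s^*})^+$, which is at most $3D^*s^{*2}$.

Let $\xi$ be the path from $0$ obtained by running the patrol step of epoch $s^*$ without rounding, with each score moving at exactly its drift. This path ends with imbalance zero and level $3D^*s^{*2}$. Let $\xi^*$ be its first point of level $z$, and put $Y=y(\xi^*)$.

At the corresponding time $n^*$ of the actual epoch, the counts differ from their unrounded values by $O(q)$. On $\mathcal G_q$, (13) therefore gives
$$S(n^*)=S(n_{s^*})+\xi^*+O(q\log^2q).$$
The function $\Lambda$ is a minimum of linear functions, so it is superadditive. Lemma 9(c) and (d) now yield
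$$Z_i(n^*)\ge B_{s^*}+z-O(q^{6/5})\ge b-O(q^{6/5})\ge\log(M/\alpha)$$
for small $\alpha$. Hence $\tau_\alpha\le n^*$ on $\mathcal G_q$. Scores fall by at most $O(\log^4q)$, so on that event
$$\bar\Lambda(S(\tau_\alpha))\le B_{s^*}+z+Y+O(q\log^2q)\le\ell+Y+O(q^{13/10}). \tag{14}$$

**The random phase.** Let $\mathcal H$ be the event that $|s^*-q|\le q^{1/2}$ and that, in epoch $s^*$, we have $\hat i=i$ and $|\hat\lambda-\lambda^*|\le q^{-1/2}$. For large $q$ it contains $\mathcal G_q$. It is determined before $V$ is drawn in that epoch.

Each cycle of $\xi$ begins and ends with imbalance zero and raises the level by $D^*p$. Let $\varphi(\beta)$ be the imbalance when the level has first risen by $\beta$ from the start of a cycle, extended periodically in $\beta$. The imbalance is zero before and after the cycles. Thus $Y\le\varphi(z-D^*pV)$.

Within a cycle the patrol is scaled by $D^*H/r$, and the visit to arm $i$ that follows it takes place at imbalance zero. By Lemma 3(b), on $\mathcal H$,
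$$E[Y\mid\text{past at }n_{s^*}]\le\frac1{D^*p}\int_0^{D^*p}\varphi(\beta)\,d\beta=\frac1{D^*p}\cdot\frac r2\Big(\frac{D^*H}r\Big)^2Q_i=\frac{D^*H^2Q_i}{2rp}.$$
Uniformly on $\mathcal H$, we have $H\sim\omega_iq^{3/2}$ and $H/p\to1-\lambda^*$. Since $Y\ge0$ and $\mathcal G_q\subset\mathcal H$, equations (5) and (14) give
$$E\tau_\alpha-\frac\ell{D^*}\le(1+o(1))(1-\lambda^*)\frac{\omega_iQ_i}{2r}\,q^{3/2}.$$

**The switching cost.** On $\mathcal G_q$, the policy stops by the end of epoch $s^*\sim q$. The epochs before $\sqrt q$ contribute $O(q^{3/4})$. By Lemma 9(a), the total switching cost is at most
$$O(q)+(1+o(1))\sum_{s\le s^*}\frac{3(1-\lambda^*)\sqrt s}{\omega_i}\,G_i=(1+o(1))(1-\lambda^*)\frac{2G_i}{\omega_i}\,q^{3/2}.$$

Finally,
$$\frac{\omega_iQ_i}{2r}=\frac{2G_i}{\omega_i}=\sqrt{r\theta_i},\qquad q^{3/2}=\sqrt{\ell/D^*}.$$
This proves both bounds. ∎

### D. Sampling with knowledge of $\alpha$ (Proposition 8)

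Change only the number of cycles. Take $R=\lceil s^{4/5}\rceil$ if $|\hat Ds^3-\ell|\le s^{11/5}$, and $R=\lceil s^{1/4}\rceil$ otherwise.

The proofs of Proposition 4, Lemma 9 and (14) use only that $R$ grows with $s$ and that $R=O(s)$. These properties hold uniformly in $\alpha$, so the proofs still apply.

On $\mathcal G_q$, we have $\hat Ds^3=D^*s^3+O(s^2\log^2q)$ for $\sqrt q\le s\le2q$. The larger value of $R$ is therefore used at $s^*=q+O(q^{1/10})$. Within this range it is used in only $O(q^{1/5})$ epochs.

It follows that $Y=O(H)=O(q^{6/5})$, and that the switching cost is $O(q^{5/4})$. By (5) and (14), the total excess is $O(q^{13/10})=O(\ell^{13/30})$. ∎
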